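# How Much Data Does It Take to Learn the Transformer Kernel?

Claude

*Autonomous unpublished manuscript*

## Abstract

The KL-Transformer learns its attention kernel by learning a spectral distribution, using either positive random features (PRF) or random kitchen sinks (RKS). We determine how much data this takes when the distribution is otherwise unrestricted. We study one head of dimension $d\ge2$ with fixed projections, bounded values, queries and keys of norm at most $r$, and frequencies of norm at most $B$. We put $\tau=2Br$.

For PRF with $M$ frequencies and $\tau\geq 1$, the agnostic sample complexity under absolute loss is $\min(M,\mathcal N)/\varepsilon^2$, up to a factor $O(\log^4(\mathcal N/\varepsilon))$ and independently of the context length. Here $\mathcal N$ is the maximum diversity of a Euclidean ball. It has order $e^{\tau}$ when $d\ge\tau^2$ and order $\tau^{d/2}$ when $d$ is fixed.

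For RKS there is a sharp threshold. The sample complexity is bounded independently of $d$ when $\tau<\pi/2$. It is infinite when $\tau>\pi/2$ and the number of frequencies is unrestricted, even with two tokens and noiseless labels. For kernels that are non-negative everywhere, the threshold is $\pi$.

## 1 Introduction

Pal Chowdhury et al. (2022) proposed to learn the similarity function of a Transformer instead of fixing it. Their KL-Transformer writes the kernel as an average of features over a spectral distribution, and it trains that distribution with the rest of the network. Their stated aim is to be able to learn any translation invariant kernel. They move from Gaussian mixtures to deep generators in pursuit of this aim, and they suggest that the more flexible models may need more data. Later work learns the frequencies directly (Zhang and Zhou, 2026), with particles (Badiei Khuzani et al., 2026), or with normalizing flows (Yang et al., 2026).

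We ask how far this programme can go statistically. Existing theory suggests that the cost should be small. A softmax head can be learned from a number of examples polynomial in its norm bounds (Edelman et al., 2022). In a kernel machine, learning a convex combination of $p$ kernels costs only a factor $\log p$ (Cortes et al., 2010).

Attention behaves differently because it divides by the sum of the kernel values. A frequency of very small mass can control the output on some input, provided that all other frequencies contribute even less there. The cost of learning the kernel is governed by how many inputs can be controlled separately in this way.

**Contributions:** We work with a single head with bounded inputs and frequencies.

- For PRF kernels, we give upper and lower bounds on the sample complexity that match up to logarithmic factors. They hold for every $d\ge 2$, every $\tau\ge1$ and every number of frequencies (Theorem 1). In high dimension, learning an arbitrary kernel takes exponentially many examples in $\tau$.
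- The upper bound rests on an exact identity. It gives the largest total influence that the frequencies of a spectral distribution can have (Theorem 2).
- For RKS kernels, we find the bandwidth at which learning an arbitrary kernel becomes impossible (Theorem 3).
- Flooring the RKS denominator at $\eta$ restores learnability. Above the threshold and in high dimension, the price is of order exactly $\eta^{-2}$ (Theorem 4).

## 2 Kernel Learning in Attention Heads

An input is $X=(q,(k_j,v_j)_{j\le L})$. Here $L$ is any positive integer, $q,k_j\in\mathbb R^d$ have norm at most $r$, and $v_j\in[-1,1]$. A kernel $\kappa$ defines the head

$$h(X)=\frac{\sum_j\kappa(q,k_j)v_j}{\sum_j\kappa(q,k_j)}. \tag{1}$$

If $\kappa$ takes both signs, we clip (1) to $[-1,1]$ and set it to zero when the denominator vanishes. Our lower bounds only use inputs on which all weights are positive, so they do not depend on this convention.

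### 2.1 Classes of Spectral Kernels

Let $\rho$ be a probability measure on $\{\|\omega\|\le B\}$, and put $\tau=2Br$. The two kernels of the KL-Transformer are

$$\kappa^{\rm PRF}_\rho(q,k)=\int e^{\omega^Tq-\|q\|^2}e^{\omega^Tk-\|k\|^2}\,d\rho(\omega),\qquad \kappa^{\rm RKS}_\rho(q,k)=\int\cos\big(\omega^T(q-k)\big)\,d\rho(\omega).$$

We write $\mathcal H^{\rm PRF}_M$ and $\mathcal H^{\rm RKS}_M$ for the heads whose $\rho$ is supported on at most $M$ points, with arbitrary weights. The value $M=\infty$ means that $\rho$ is unrestricted. The class $\mathcal H^{\rm RKS}_+\subset\mathcal H^{\rm RKS}_\infty$ consists of the heads whose kernel is non-negative on all of $\mathbb R^d\times\mathbb R^d$.

**Sample Complexity:** A learner receives $n$ independent copies of $(X,Y)$, where $Y\in[-1,1]$. It returns any function $\hat h$ with values in $[-1,1]$, and it may be randomized. Let $R(h)=\mathbb E|h(X)-Y|$. We define $n(\mathcal H,\varepsilon)$ as the least $n$ for which some learner achieves

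$$\mathbb E\,R(\hat h)\le\inf_{h\in\mathcal H}R(h)+\varepsilon$$

for every distribution of $(X,Y)$. Throughout, $d\ge2$ and $0<\varepsilon\le10^{-3}$. The letters $c,C$ denote positive absolute constants.

**Maximum Diversity:** Let $\mathbb B\subset\mathbb R^d$ be the closed ball of radius $\sqrt\tau$ about the origin, and let $K(u,u')=e^{-\|u-u'\|^2/2}$. Define

$$\mathcal E(\mu)=\iint K\,d\mu\,d\mu,\qquad \mathcal N=\mathcal N(d,\tau)=\max_\mu\frac1{\mathcal E(\mu)},$$

where $\mu$ ranges over probability measures on $\mathbb B$. This is the maximum diversity of $\mathbb B$ for the similarity $K$, in the sense of Leinster and Meckes (2016). Lemma S.1 shows that

$$e^{\tau-\tau^2/(2d)}\le\mathcal N\le e^\tau,\qquad \Big(\frac\tau d\Big)^{d/2}\le\mathcal N\le\Big(\frac e2+\frac{e\tau}d\Big)^{d/2}. \tag{2}$$

### 2.2 Analysis

Our first result gives the cost of learning a PRF kernel.

**Theorem 1:** *Let $\tau\ge1$ and $M\in\{1,2,\dots,\infty\}$, and put $S=\min(M,\mathcal N)$. Then*

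$$c\,\frac S{\varepsilon^2}\ \le\ n(\mathcal H^{\rm PRF}_M,\varepsilon)\ \le\ C\,\frac S{\varepsilon^2}\log^4\frac{\mathcal N}\varepsilon .$$

*The lower bound uses only inputs with two tokens. If $d\ge\tau^2+1$, it also holds when all frequencies must have equal weights. The upper bound follows from the estimate*

$$\mathbb E\sup_{h\in\mathcal H_M^{\rm PRF}}\big(R(h)-R_n(h)\big)\le C\sqrt{S/n}\,\log^2(4n\mathcal N), \tag{3}$$

*where $R_n$ is the empirical risk.*

The proof is in Appendices A.3 and A.4. Up to logarithms, the cost grows linearly in the number of frequencies until there are $\mathcal N$ of them, and then it stops growing. For $d\ge\tau^2$ and unrestricted $\rho$, it lies between $ce^\tau/\varepsilon^2$ and $Ce^\tau(\tau+\log(1/\varepsilon))^4/\varepsilon^2$.

To see where $\mathcal N$ comes from, rescale so that both $\omega$ and the sum $z$ of query and key lie in $\mathbb B$. Let $\Lambda_\rho(z)=\int e^{\omega^Tz}d\rho(\omega)$. The share of a frequency $\omega$ in the kernel value at $z$ is $e^{\omega^Tz}d\rho(\omega)/\Lambda_\rho(z)$. We let each frequency choose its most favourable $z$ and add up the shares.

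**Theorem 2:** *For every $d$ and $\tau>0$,*

$$\max_\rho\int\sup_{z\in\mathbb B}\frac{e^{\omega^Tz}}{\Lambda_\rho(z)}\,d\rho(\omega)=\mathcal N(d,\tau),$$

*where $\rho$ ranges over probability measures on $\mathbb B$.*

The proof is in Appendix A.2.

For RKS the frequencies can cancel one another, and the outcome is different.

**Theorem 3:**

*(a) If $\tau<\pi/2$, then $n(\mathcal H^{\rm RKS}_\infty,\varepsilon)\le C/(\varepsilon^2\cos^2\tau)$. If $\tau<\pi$, then $n(\mathcal H^{\rm RKS}_+,\varepsilon)\le C/(\varepsilon^2\cos^4(\tau/2))$.*

*(b) If $\tau>\pi/2$, then $n(\mathcal H^{\rm RKS}_M,\varepsilon)\ge cM/\varepsilon^2$ for every finite $M\ge3$, and $n(\mathcal H^{\rm RKS}_\infty,\varepsilon)=\infty$. If $\tau>\pi$, then $n(\mathcal H^{\rm RKS}_+,\varepsilon)=\infty$.*

*In both infinite cases, every learner with any fixed sample size has expected risk at least $1/4$ on some distribution of two-token inputs. The labels of this distribution are produced exactly by a head in the class.*

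A natural remedy is to keep the denominator away from zero. For $0<\eta\le1$, let $\mathcal H^{\rm RKS}_{M,\eta}$ be obtained from $\mathcal H^{\rm RKS}_M$ by replacing the denominator of (1) with $\max(\sum_j\kappa(q,k_j),\,\eta L)$ before clipping.

**Theorem 4:** *For all $\tau$, $M$ and $\eta$,*

$$n(\mathcal H^{\rm RKS}_{M,\eta},\varepsilon)\le\frac{C(1+\tau)^2}{\eta^2\varepsilon^2}.$$

*For each $\tau>\pi/2$ there is $c_\tau>0$ with the following property. If $\eta\le c_\tau$ and $d\ge1/(c_\tau\eta^2)$, then $n(\mathcal H^{\rm RKS}_{M,\eta},\varepsilon)\ge c_\tau/(\eta^2\varepsilon^2)$ for every $M\ge1$.*

Theorems 3 and 4 are proved in Appendix B.

## 3 Which Kernels Can Be Learned?

**RKS against PRF:** Pal Chowdhury et al. bound the Monte Carlo error of the RKS kernel estimate by $O(1/M)$ uniformly over inputs, and they note that PRF has no such bound. For $\tau>\pi/2$ the statistical comparison goes the other way. The cost of PRF saturates as frequencies are added, while the cost of RKS grows without limit, already for $d=2$.

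**Generators:** The generator of the KL-Transformer ends in a $\tanh$ layer, so its frequencies satisfy $\|\omega\|\le\sqrt d$. The bound (3) is uniform over all sets of $M$ frequencies. It therefore bounds the generalization gap of a Generative-PRF head with fixed projections, averaged over the resampling of frequencies, however large the generator is.

**Universality:** The proof of Theorem 1 gives $2^{c\mathcal N}$ PRF heads, any two of which differ by at least $1/125$ on some input. A family of heads that approximates every PRF head uniformly to within $1/500$ therefore needs at least $c\mathcal N$ bits of parameters. For $d=\lceil\tau^2\rceil$ this is exponential in $\tau$. So no mixture, FastFood or generator model with polynomially many bits is universal in this sense.

**Scope:** Our lower bounds concern freely chosen frequencies. They extend to every larger class, such as one that also learns the projections. They do not apply to a particular small parametric family. Our upper bounds concern one head with fixed projections and bounded frequencies. We do not treat running time, $d=1$, or the endpoints $\tau=\pi/2$ and $\tau=\pi$ in Theorem 3.

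## 4 Related Work

### 4.1 Generalization of Transformers

Edelman et al. (2022) and Trauger and Tewari (2024) give norm-based bounds for attention with the softmax kernel. Zucker et al. (2026) study minimax recovery of pairwise attention interactions built from unknown scalar functions and interaction matrices. Furuya et al. (2026) obtain an infinite VC dimension for a class of Transformers using growing context lengths and margins that may vanish. Theorem 3 uses two tokens, bounded outputs and margin $1/2$. We know of no earlier matching sample complexity bounds for attention with an arbitrary learned spectral distribution.

### 4.2 Kernel Learning

RKS is due to Rahimi and Recht (2007), and PRF is due to Choromanski et al. (2021), who also pointed out the instability of signed denominators. For kernel machines, the statistical cost of learning the kernel was studied by Srebro and Ben-David (2006) and Cortes et al. (2010). Those predictors are not normalized. Our lower bound for PRF uses convex combinations of $p$ fixed kernels with $p\le C\mathcal N$, and it costs order $p$ examples where a kernel machine pays $\log p$.

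The integral in Theorem 2 is the Shtarkov (1987) sum of an exponential family. It is also a total sensitivity in the sense of Langberg and Schulman (2010), whose sampling idea we use in Appendix A.3. Mourtada (2023) studies this sum for a Gaussian base measure, whereas we maximize it over base measures. If the supremum over $z$ is replaced by the choice $z=\omega$, Theorem 2 becomes a case of the theorem of Leinster and Meckes (2016) that maximum diversity does not depend on its order. We handle the supremum with the midpoint map familiar from Minty's parametrization of monotone operators.

## 5 Conclusion

We determined, up to logarithmic factors, the amount of data needed to learn the PRF kernel of one attention head with bounded inputs and frequencies. It is governed by the maximum diversity of a ball and is exponential in the bandwidth in high dimension. For unrestricted RKS kernels, we located the bandwidth beyond which no finite amount of data suffices. Removing the logarithms from Theorem 1 and extending its upper bound to several layers remain open.

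## References

- M. Badiei Khuzani, S. Honnaiah, A. Islam, A. Cozzi, A. Bagherjeiran. A Coulomb particle model for learning kernel attention in Transformers. arXiv:2607.23869, 2026.
- R. P. Boas. *Entire Functions*. Academic Press, 1954.
- K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.
- C. Cortes, M. Mohri, A. Rostamizadeh. Generalization bounds for learning kernels. ICML, 2010.
- B. Edelman, S. Goel, S. Kakade, C. Zhang. Inductive biases and variable creation in self-attention mechanisms. ICML, 2022.
- T. Furuya, M. de Hoop, G. Peyré. Universality and generalization of causal Transformers across context lengths. arXiv:2609.35055, 2026.
- M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA, 2010.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- T. Leinster, M. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 2016.
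- A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. Preprint, 2023.
- S. Pal Chowdhury, A. Solomou, A. Dubey, M. Sachan. Learning the Transformer kernel. TMLR, 2022. arXiv:2110.08323.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
- Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.
- N. Srebro, S. Ben-David. Learning bounds for support vector machines with learned kernels. COLT, 2006.
- J. Trauger, A. Tewari. Sequence length independent norm-based generalization bounds for Transformers. AISTATS, 2024.
- Z. Yang, Y. Li, A. Lancho, D. Larese, P. Olmos, M. Zhang. Flow-based spectral kernel learning for nonstationary attention. arXiv:2610.30465, 2026.
- H. Zhang, F. Zhou. Flexformer: Flexible linear Transformer with learnable attention kernel. arXiv:2606.27748, 2026.
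- S. Zucker, F. Lu, I. Seroussi. Statistical limits in learning multi-head attention interactions. arXiv:2612.02751, 2026.

# Appendix

## A Proofs for Positive Random Features

### A.1 Definitions

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and put

$$\mathfrak R_n(\mathcal H)=\sup_{X_1,\dots,X_n}\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_ih(X_i).$$

We use four standard facts.

**(F1) Symmetrization.** We have $\mathbb E\sup_{h}(R(h)-R_n(h))\le2\mathfrak R_n(\mathcal H)/n$. The same quantity bounds the expected excess risk of empirical risk minimization, up to an arbitrarily small optimization error.

**(F2) Contraction.** For $\lambda$-Lipschitz functions $\varphi_i:\mathbb R\to\mathbb R$ and a bounded set of vectors $t$,
$$\mathbb E\sup_t\sum_i\sigma_i\varphi_i(t_i)\le\lambda\,\mathbb E\sup_t\sum_i\sigma_it_i.$$
For $\lambda$-Lipschitz functions on $\mathbb R^2$ and a bounded set of pairs $(t,t')$, Maurer (2016) gives
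$$\mathbb E\sup\sum_i\sigma_i\varphi_i(t_i,t_i')\le\sqrt2\lambda\Big(\mathbb E\sup\sum_i\sigma_it_i+\mathbb E\sup\sum_i\sigma_it'_i\Big).$$

**(F3) Bounded differences.** Let $G_1,\dots,G_p$ be functions of $\sigma$. Suppose that flipping $\sigma_i$ changes $G_a$ by at most $2b_{ai}$, where $\sum_ib_{ai}^2\le b^2$ for every $a$. Then $\mathbb E\max_aG_a\le\max_a\mathbb EG_a+b\sqrt{2\log p}$.

**(F4) Dual Sudakov inequality** (Ledoux and Talagrand, 1991, Section 3.3). Let $|\cdot|_*$ be a seminorm on $\mathbb R^d$, and let $g$ be a standard Gaussian vector. A Euclidean ball of radius $t$ can be covered by at most $\exp(Ct^2(\mathbb E|g|_*)^2)$ closed sets of $|\cdot|_*$-diameter at most $1$.

We say that $\mathcal H$ *$\gamma$-shatters* $X_1,\dots,X_N$ if for each $\sigma\in\{\pm1\}^N$ some $h\in\mathcal H$ satisfies $\sigma_ih(X_i)\ge\gamma$ for all $i$.

**Rescaling:** In this appendix we multiply frequencies by $\sqrt\tau/B$, and queries and keys by $\sqrt\tau/r$. All of them then range over $\mathbb B$. The original exponent $\omega^T(q+k_j)$ becomes $\omega^Tz_j$, where $z_j=(q+k_j)/2\in\mathbb B$ in the new units.

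Let $(c_j)$ be the probability vector proportional to the original factors $e^{-\|k_j\|^2}$. Put

$$U_\omega(X)=\sum_jc_jv_je^{\omega^Tz_j},\qquad D_\omega(X)=\sum_jc_je^{\omega^Tz_j},$$

and let $U_\rho,D_\rho$ be their integrals against $\rho$. Then

$$h_\rho=U_\rho/D_\rho,\qquad |U_\omega|\le D_\omega,\qquad e^{-\tau}\le D_\omega\le e^\tau.$$

### A.2 Proof of Theorem 2

**Upper bound.** Fix $\rho$. By monotone convergence along a countable dense subset, it suffices to take the supremum over a finite set $Z\subset\mathbb B$. Let $z(\omega)\in Z$ be a measurable choice of maximizer. Define

$$p(d\omega)=\frac{e^{\omega^Tz(\omega)}}{\Lambda_\rho(z(\omega))}\,\rho(d\omega).$$

We must bound the total mass $|p|$. Write $z=z(\omega)$ and $z'=z(\omega')$, and put

$$Q(\omega',\omega)=e^{\omega^T(z'-z)}\frac{\Lambda_\rho(z)}{\Lambda_\rho(z')}.$$

For every $\omega'$,

$$\int Q(\omega',\omega)\,p(d\omega)=\int\frac{e^{\omega^Tz'}}{\Lambda_\rho(z')}\,\rho(d\omega)=1.$$

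Let $w=(\omega+z)/2$ and $w'=(\omega'+z')/2$, which both lie in $\mathbb B$. Since $a^Tb\le\|(a+b)/2\|^2$ for all vectors $a,b$,

$$Q(\omega',\omega)Q(\omega,\omega')=e^{-(\omega-\omega')^T(z-z')}\ge e^{-\|w-w'\|^2}.$$

We symmetrize and apply the arithmetic-geometric mean inequality:

$$|p|=\iint\frac{Q(\omega',\omega)+Q(\omega,\omega')}2\,dp\,dp\ \ge\iint K(w,w')\,dp\,dp\ \ge\frac{|p|^2}{\mathcal N}.$$

The last step applies the definition of $\mathcal N$ to the image of $p/|p|$ under $\omega\mapsto w$. Hence $|p|\le\mathcal N$.

**Attainment.** By weak compactness there is a $\mu$ with $\mathcal E(\mu)=1/\mathcal N$. Take $\rho\propto e^{-\|\omega\|^2/2}\mu$. Then

$$\Lambda_\rho(z)\propto e^{\|z\|^2/2}K\mu(z),\qquad K\mu(z):=\int K(\omega,z)\,d\mu(\omega). \tag{4}$$

The choice $z=\omega$ shows that the integral in the theorem is at least $\int d\mu/K\mu$. By Jensen's inequality this is at least $1/\mathcal E(\mu)=\mathcal N$. ∎

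### A.3 The Upper Bound in Theorem 1

Fix $X_1,\dots,X_n$ and put $\ell=\log(4n\mathcal N)$. We show that

$$\mathbb E\sup_\rho\sum_i\sigma_ih_\rho(X_i)\le C\ell^2\sqrt{Sn}. \tag{5}$$

By (F1), this gives (3) and the stated sample complexity. Every $\rho$ below is supported on at most $M$ points when $M$ is finite. The argument allows arbitrary probability vectors $(c_j)$.

**Step 1: Shortening the inputs.** Write $e^{\omega^Tz}=\langle\Phi(\omega),\Phi(z)\rangle$ in a Hilbert space, where $\|\Phi\|^2\le e^\tau$ on $\mathbb B$. Given $X$, draw $T$ tokens independently from $(c_j)$ and give each the weight $1/T$.

The vectors $\sum_jc_j\Phi(z_j)$ and $\sum_jc_jv_j\Phi(z_j)$ are then approximated with total mean square error at most $2e^\tau/T$. So some outcome $X'$ satisfies

$$|U_\omega(X)-U_\omega(X')|+|D_\omega(X)-D_\omega(X')|\le2e^\tau/\sqrt T\quad\text{for all }\omega\in\mathbb B.$$

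Since $|h_\rho(X')|\le1$ and $D_\rho(X)\ge e^{-\tau}$, we get $|h_\rho(X)-h_\rho(X')|\le2e^{2\tau}/\sqrt T$ for every $\rho$.

Take $T=\lceil4ne^{4\tau}\rceil$. Replacing each $X_i$ by $X_i'$ changes the left side of (5) by at most $\sqrt n$. We may therefore assume that the set $Z$ of all vectors $z_{ij}$ has at most $nT$ elements.

**Step 2: Partitioning the frequencies.** We claim that $\mathbb B$ has a Borel partition into cells $\mathbb B_a$, indexed by representatives $a\in\mathbb B_a$ that form a finite set $\mathcal A$, such that

$$\max_{z\in Z}|(\omega-a)^Tz|\le1\quad\text{and}\quad\sqrt\tau\,\|\omega-a\|\le W\qquad(\omega\in\mathbb B_a),$$

where $W^2+\log|\mathcal A|\le C\ell^3$.

First note that $\mathcal N$ is non-decreasing in $d$ and in $\tau$. By (2) with $d=2$, we have $\mathcal N\ge\tau/2$, so $\log(1+2\tau)\le C\ell$.

- Suppose $d<\tau$. Then $\mathcal N\ge\mathcal N(d,d)\ge e^{d/2}$, so $d\le2\ell$. A Euclidean net of radius $\tau^{-1/2}$ gives $W=1$ and $|\mathcal A|\le(1+2\tau)^d$.
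- Suppose $d\ge\tau$. Then $\mathcal N\ge e^{\tau/2}$, so $\tau\le2\ell$ and $\log(2|Z|)\le C\ell$. Apply (F4) to $|x|_*=\max_{z\in Z}|x^Tz|$, for which $(\mathbb E|g|_*)^2\le2\tau\log(2|Z|)$. This gives $\log|\mathcal A|\le C\tau^2\ell$, and we may take $W=2\tau$.

This proves the claim. Within a cell, $D_\omega(X_i)/D_a(X_i)\in[1/e,e]$ for every $i$.

**Step 3: A small set of approximate denominators.** Define

$$s_\rho(\omega)=\max_i\frac{D_\omega(X_i)}{D_\rho(X_i)},\qquad S_\rho=\int s_\rho\,d\rho.$$

A ratio of positive sums is at most the largest ratio of corresponding terms. Hence $s_\rho(\omega)\le\max_{z\in Z}e^{\omega^Tz}/\Lambda_\rho(z)$, and Theorem 2 gives $S_\rho\le\mathcal N$. Each atom of $\rho$ contributes at most $1$ to $S_\rho$, so also $S_\rho\le M$. Thus $1\le S_\rho\le S$.

Draw $m=\lceil8S\log(4n)\rceil$ frequencies $\omega_l$ independently from $s_\rho\rho/S_\rho$. Put $w_l=S_\rho/s_\rho(\omega_l)$, which lies in $[e^{-2\tau},e^{3\tau}]$. The variable $w_lD_{\omega_l}(X_i)/D_\rho(X_i)$ has mean $1$ and lies in $[0,S]$.

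By Chernoff's bounds, its average over $l$ leaves $[1/2,2]$ with probability at most $2e^{-m/(8S)}\le1/(2n)$. Fix an outcome for which the average lies in $[1/2,2]$ for every $i$.

Replace each $\omega_l$ by its representative $a_l$, and round $w_l$ down to an integer power $\tilde w_l$ of $e$. Put $\Delta_i=m^{-1}\sum_l\tilde w_lD_{a_l}(X_i)$. Since $2e^2<15$,

$$1/15\le D_\rho(X_i)/\Delta_i\le15\qquad(i\le n). \tag{6}$$

As $\rho$ varies, the resulting vectors $\Delta$ form a set $\mathcal D$ with

$$\log|\mathcal D|\le m\log\big(|\mathcal A|(5\tau+3)\big)\le CS\ell^4. \tag{7}$$

**Step 4: One approximate denominator.** Fix $\Delta\in\mathcal D$, and let $\mathcal P_\Delta$ be the set of $\rho$ that satisfy (6). Define $g_\omega\in\mathbb R^n$ by $g_{\omega,i}=D_\omega(X_i)/\Delta_i$, and put

$$G_a=\frac1{\|g_a\|_2}\sup_{\omega\in\mathbb B_a}\sum_i\sigma_i\frac{U_\omega(X_i)}{\Delta_i}.$$

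Let $J_1,\dots,J_n$ be independent token indices, with $\Pr(J_i=j)$ proportional to $c_{ij}e^{a^Tz_{ij}}$. Then

$$\frac{U_\omega(X_i)}{\Delta_i}=g_{a,i}\,\mathbb E_J\big[v_{iJ_i}e^{(\omega-a)^Tz_{iJ_i}}\big].$$

We move $\mathbb E_J$ outside the supremum and apply (F2), using that the exponential is $e$-Lipschitz on $[-1,1]$. This gives

$$\mathbb EG_a\le\frac e{\|g_a\|_2}\,\mathbb E\sup_{\omega\in\mathbb B_a}(\omega-a)^T\sum_i\sigma_ig_{a,i}z_{iJ_i}\le eW.$$

Flipping $\sigma_i$ changes $G_a$ by at most $2eg_{a,i}/\|g_a\|_2$. By (F3), the variable $\Gamma=\max(0,\max_aG_a)$ satisfies $\mathbb E\Gamma\le C\ell^{3/2}$.

Now let $\rho\in\mathcal P_\Delta$. By (6),

$$\int\|g_\omega\|_\infty\,d\rho\le15S_\rho\le15S,\qquad\int\|g_\omega\|_1\,d\rho\le15n.$$

We have $\|g_a\|_2\le e\|g_\omega\|_2$ on $\mathbb B_a$, and $\|g\|_2^2\le\|g\|_\infty\|g\|_1$ for every vector $g$. The Cauchy–Schwarz inequality therefore gives

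$$\sum_i\sigma_i\frac{U_\rho(X_i)}{\Delta_i}\le e\Gamma\int\|g_\omega\|_2\,d\rho\le15e\,\Gamma\sqrt{Sn}.$$

The same argument with all values equal to $1$ bounds the corresponding sum for $D_\rho$. The map $(x,y)\mapsto x/y$ is $15\sqrt2$-Lipschitz on the convex set $\{|x|\le y,\ y\ge1/15\}$. So (F2) yields

$$\mathbb E\sup_{\rho\in\mathcal P_\Delta}\sum_i\sigma_ih_\rho(X_i)\le C\ell^{3/2}\sqrt{Sn}. \tag{8}$$

**Step 5: All denominators.** Every $\rho$ belongs to some $\mathcal P_\Delta$. Flipping one sign changes the supremum in (8) by at most $2$. By (F3), taking the maximum over $\Delta$ adds at most $\sqrt{2n\log|\mathcal D|}$. Together with (7) and (8), this proves (5). ∎

### A.4 The Lower Bound in Theorem 1

By Lemma S.2, it suffices to $\frac1{250}$-shatter at least $S/70000$ inputs with two tokens each.

**Step 1: A spread-out measure.** We first find a coordinate projection $P$ of rank $2\lfloor d/2\rfloor$ and a probability measure $\nu$ on $\mathbb B$ such that

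$$\mathcal E(\nu)\le16/\mathcal N,\qquad\|Pu\|\ge\sqrt\tau/5\quad\text{for }\nu\text{-almost every }u. \tag{9}$$

Start from $\mu$ with $\mathcal E(\mu)=1/\mathcal N$. Conditioning on an event of mass $p$ multiplies $\mathcal E$ by at most $p^{-2}$, and translation preserves $\mathcal E$. Let $P_1$ and $P_2$ project onto the first and the last $2\lfloor d/2\rfloor$ coordinates.

If $\mu(\|u\|\le\sqrt\tau/3)\ge1/2$, condition on this event, translate by $\frac23\sqrt\tau\,e_1$, and take $P=P_1$.

Otherwise, use $\|P_1u\|^2+\|P_2u\|^2\ge\|u\|^2$. It shows that one of the two events $\{\|P_iu\|\ge\sqrt\tau/5\}$ has mass at least $1/4$. Condition on that event and take the corresponding projection.

**Step 2: Two keys for each query.** Split the coordinates in the range of $P$ into pairs. Let $O_\theta$ rotate each pair by the angle $\theta$ and fix the remaining coordinate, if there is one. Choose $\theta\in(0,\pi/2]$ with $\sin\theta=\tau^{-1/2}$.

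Let $X(u)$ have query $u$, keys $O_{\pm\theta}u$ and values $\pm1$. Its two keys have equal norms, so they have equal weights $c_j$. Its two vectors $z$ are

$$z^\pm(u)=\tfrac12(u+O_{\pm\theta}u)=O_{\pm\theta/2}\big(\cos(\theta/2)Pu+(I-P)u\big).$$

They also have equal norms. For $u$ as in (9),

$$\|z^+(u)-z^-(u)\|=\sin\theta\,\|Pu\|\ge1/5. \tag{10}$$

Since $\sin^2(\theta/2)\le1/(2\tau)$, we have $\|z^\pm(u)-z^\pm(u')\|^2\ge\|u-u'\|^2-2$ on $\mathbb B$. So the images of $\nu$ under $z^+$ and under $z^-$ each have energy $\mathcal E$ at most $16e/\mathcal N$.

The kernel $K$ is positive definite. For independent $u,u'\sim\nu$, the Cauchy–Schwarz inequality therefore gives

$$\mathbb E\,K\big(z^\alpha(u),z^{\alpha'}(u')\big)\le16e/\mathcal N\qquad(\alpha,\alpha'\in\{+,-\}).$$

**Step 3: Inputs that barely interact.** Draw $m=\lceil\mathcal N/35000\rceil$ points $u_i$ independently from $\nu$. Write $z_i^\pm=z^\pm(u_i)$, and put

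$$\chi_i=\sum_{j\ne i}\sum_{\alpha,\alpha'}K(z_i^\alpha,z_j^{\alpha'}).$$

Then $\mathbb E\chi_i\le64e(m-1)/\mathcal N<0.005$. By Markov's inequality, some outcome has at least $m/2$ indices with $\chi_i\le0.01$. Keep $N=\min(M,\lceil m/2\rceil)\ge S/70000$ of these indices.

**Step 4: Shattering.** Given $\sigma\in\{\pm1\}^N$, set $\omega_j=z_j^{\sigma_j}$. Give $\omega_j$ a weight proportional to $e^{-\|\omega_j\|^2/2}$. By (4) and the equalities of norms in Step 2,

$$h_\rho(X(u_i))=\frac{F_i^+-F_i^-}{F_i^++F_i^-},\qquad F_i^\alpha=\sum_jK(\omega_j,z_i^\alpha).$$

The term $j=i$ gives $F_i^{\sigma_i}\ge1$. By (10), $F_i^{-\sigma_i}\le e^{-1/50}+0.01<0.9902$. Hence

$$\sigma_ih_\rho(X(u_i))\ge\frac{0.0098}{1.9902}>\frac1{250}.$$

**Equal weights.** If $d\ge\tau^2+1$, take $\nu$ uniform on the sphere of radius $\sqrt\tau$ in the range of $P_1$. This range has dimension at least $\tau^2$. The proof of Lemma S.1 gives $\mathcal E(\nu)\le e^{1/2-\tau}\le16/\mathcal N$, so (9) holds. All the $\omega_j$ now have the same norm, and hence the same weight. ∎

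### A.5 Lemma S.1

**Statement.** The bounds (2) hold for all $d\ge2$ and $\tau>0$.

**Proof.** For independent $u,u'\sim\mu$, we have $\mathbb E\|u-u'\|^2\le2\tau$. Jensen's inequality gives $\mathcal E(\mu)\ge e^{-\tau}$.

Let $t$ be a coordinate of a uniform unit vector in $\mathbb R^d$. It is sub-Gaussian with variance proxy $1/d$. So the uniform measure on the boundary of $\mathbb B$ has energy $e^{-\tau}\mathbb Ee^{\tau t}\le e^{-\tau+\tau^2/(2d)}$.

The uniform measure on $\mathbb B$ has energy at most

$$\frac{(2\pi)^{d/2}}{\operatorname{vol}\mathbb B}=\Gamma(d/2+1)\Big(\frac2\tau\Big)^{d/2}\le\Big(\frac d\tau\Big)^{d/2}.$$

Finally, let $f$ be the density of $\mu$ convolved with the centred Gaussian of covariance $I/2$. Then $\mathcal E(\mu)=(2\pi)^{d/2}\int f^2$. By Jensen's inequality, $\int f^2\ge e^{-H(f)}$, where $H$ is differential entropy. The Gaussian maximum entropy bound gives $H(f)\le\frac d2\log\big(2\pi e(\frac12+\frac\tau d)\big)$. This yields the last inequality in (2). ∎

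### A.6 Lemma S.2

**Statement.** If $\mathcal H$ $\gamma$-shatters $N$ inputs and $\varepsilon\le\gamma/4$, then $n(\mathcal H,\varepsilon)\ge\gamma^4N/(32\varepsilon^2)$.

**Proof.** This is the usual Assouad argument. Put $\beta=2\varepsilon/\gamma\le1/2$ and draw $\sigma$ uniformly. Let $X$ be uniform on the $N$ inputs, and let $Y\in\{\pm1\}$ have mean $\beta\sigma_i$ at $X_i$. Then

$$R(h)=1-\frac\beta N\sum_i\sigma_ih(X_i),\qquad\inf_{\mathcal H}R\le1-\beta\gamma.$$

Flipping $\sigma_i$ changes the law of the sample by Kullback–Leibler divergence

$$\frac nN\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{4n\beta^2}N.$$

Pinsker's inequality gives $\mathbb E\,\sigma_i\hat h(X_i)\le\sqrt{2n\beta^2/N}$. The expected excess risk, averaged over $\sigma$, is therefore at least $\beta(\gamma-\sqrt{2n\beta^2/N})$. For this to be at most $\varepsilon=\beta\gamma/2$, we need $n\ge\gamma^2N/(8\beta^2)$. ∎

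## B Proofs for Random Kitchen Sinks

In this appendix we rescale so that $r=1$ and put $\delta=(q-k)/2$. The kernel becomes $\kappa_\rho(\delta)=\int\cos(\omega^T\delta)\,d\rho(\omega)$, with $\|\delta\|\le1$ and $\|\omega\|\le\tau$.

### B.1 Proof of Theorem 4

**Upper bound.** Let $U_\rho$ and $D_\rho$ be the numerator and denominator of (1), each divided by $L$. Both are linear in $\rho$, so their Rademacher suprema are attained at single frequencies.

Write the average over tokens as an expectation over a uniform index $J_i$, and move this expectation outside the supremum. By (F2),

$$\mathbb E\sup_\rho\sum_i\sigma_iU_\rho(X_i)\le\mathbb E\sup_{\|\omega\|\le\tau}\sum_i\sigma_iv_{iJ_i}\cos(\omega^T\delta_{iJ_i})\le\tau\,\mathbb E\Big\|\sum_i\sigma_i\delta_{iJ_i}\Big\|\le\tau\sqrt n.$$

The same bound holds for $D_\rho$. The clipped value of $x/\max(y,\eta)$ is a $(\sqrt2/\eta)$-Lipschitz function of $(x,y)$. Hence $\mathfrak R_n\le4\tau\sqrt n/\eta$, and (F1) gives the claim.

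**Lower bound.** Fix $a\in(\pi/(2\tau),1)$, and put

$$b=\tfrac12\sqrt{1-a^2},\qquad N=\Big\lfloor\frac{b^2}{4\eta^2}\Big(\tau^2-\frac{\pi^2}{4a^2}\Big)\Big\rfloor.$$

For small enough $c_\tau$, the hypotheses ensure that $\eta\le1/4$ and $1\le N\le d-1$. They also ensure that $N$ is at least $\eta^{-2}$ times a positive constant depending only on $\tau$.

Take orthonormal vectors $e_0,\dots,e_N$. Let $X_i$ have query $ae_0$, keys $-ae_0\pm2be_i$ and values $\pm1$. The keys have norm $1$, and the two differences are $\delta=ae_0\mp be_i$. Given $\sigma$, use the single frequency

$$\omega=\frac{\pi/2-4\eta}a\,e_0+\frac{2\eta}b\sum_i\sigma_ie_i.$$

By the choice of $N$, we have $\|\omega\|\le\tau$. The two weights on $X_i$ are $\sin(4\eta\pm2\eta\sigma_i)$. Both are at least $\eta$, so the floor is inactive. Therefore

$$\sigma_ih(X_i)=\frac{\sin6\eta-\sin2\eta}{\sin6\eta+\sin2\eta}=\frac{1-\tan^22\eta}2\ge\frac14.$$

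Lemma S.2 completes the proof, after decreasing $c_\tau$ if necessary. ∎

### B.2 Proof of Theorem 3

**Part (a).** If $\tau<\pi/2$, then $\kappa_\rho\ge\cos\tau$ on the unit ball. So the floor $\eta=\cos\tau$ changes nothing, and Theorem 4 applies.

Now let $\tau<\pi$ and suppose that $\kappa_\rho\ge0$ everywhere. Fix $\|\delta\|\le1$ and put $f(t)=2\kappa_\rho(t\delta)-1$. This is a real entire function of exponential type at most $\tau$, with $|f|\le1$ on $\mathbb R$ and $f(0)=1$.

Every such function satisfies the Bernstein–Szegő inequality $f'^2+\tau^2f^2\le\tau^2$ on $\mathbb R$ (Boas, 1954, Chapter 11). Hence $\arccos f$ is $\tau$-Lipschitz, and $f(1)\ge\cos\tau$. This gives $\kappa_\rho(\delta)\ge\cos^2(\tau/2)$, and Theorem 4 applies again.

**Part (b).** Let $\tau>\pi/2$. We construct a kernel with infinitely many zeros and then perturb it independently at each of them.

Choose $t\in(0,1)$ with $\cos(\tau t)<0$. Let $\lambda$ be the uniform probability measure on $\{\|\omega\|\le\tau\}$. Let $\rho_0$ be the mixture of the point mass at $\tau e_1$, with weight $1-\theta$, and $\lambda$, with weight $\theta$.

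For small $\theta>0$ we have $\kappa_{\rho_0}(te_1)<0$. By continuity, $\kappa_{\rho_0}(tu)<0$ for all unit vectors $u$ near $e_1$. Since $\kappa_{\rho_0}(0)=1$, each segment from $0$ to such a point $tu$ contains a zero.

As $d\ge2$, this gives infinitely many zeros, each with positive first coordinate and norm at most $t$. Let $\delta_*$ be an accumulation point of these zeros.

Fix $N$, and choose $2N$ distinct such zeros $\delta_i^\pm$ within distance $(1-t)/2$ of $\delta_*$. Let $X_i$ have query $\delta_*$, keys $\delta_*-2\delta_i^\pm$ and values $\pm1$. The query and keys have norm at most $1$, and the two differences are $\delta_i^\pm$.

The points $\delta_i^\pm$ are distinct and non-zero, and no two of them are opposite. So the constant function and the $2N$ functions $\omega\mapsto\cos(\omega^T\delta_i^\pm)$ are linearly independent. They are analytic, so they remain independent in $L^2(\lambda)$. Given any numbers $y_i^\pm$, some linear combination $\psi$ of these functions therefore satisfies

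$$\int\psi\,d\lambda=0,\qquad\int\psi(\omega)\cos(\omega^T\delta_i^\pm)\,d\lambda(\omega)=y_i^\pm.$$

The function $\psi$ is bounded. For small $\alpha>0$, the measure $\rho=\rho_0+\alpha\psi\lambda$ is thus a probability measure, and

$$\kappa_\rho(\delta_i^\pm)=\alpha y_i^\pm. \tag{11}$$

Given $\sigma\in\{\pm1\}^N$, take $y_i^\pm=2\pm\sigma_i$. All attention weights are then positive, and $h_\rho(X_i)=\sigma_i/2$.

By Carathéodory's theorem, a measure with at most $2N+1$ atoms has the same $2N$ kernel values. Taking $N=\lfloor(M-1)/2\rfloor$ in Lemma S.2 proves the bound for finite $M\ge3$.

If $\tau>\pi$, carry out the construction with bandwidth $\tau/2$ and with $y_i^\pm=\sqrt{2\pm\sigma_i}$. The square $\kappa_\rho^2$ is non-negative everywhere. Its spectral distribution is the convolution of two copies of the symmetrization of $\rho$, so it is supported in $\{\|\omega\|\le\tau\}$. By (11), its head again takes the values $\sigma_i/2$.

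Finally, consider either unrestricted class and any sample size $n\geq 1$. Take $N=2n$, draw $\sigma$ uniformly, let $X$ be uniform on $X_1,\dots,X_N$, and use the exact labels $\sigma_i/2$.

With probability at least $1/2$, the test input does not occur in the sample. Its label is then uniform on $\{\pm1/2\}$ and independent of the sample, so the expected error is at least $1/2$. Hence for some $\sigma$ the learner has expected risk at least $1/4$, while a head in the class has risk zero. ∎
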